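# On Bankruptcy of Portfolios Traded with Execution Delay: Exact Tests, Hardness and the Cost of Diversification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trader rebalances a portfolio by linear feedback, and each asset has its own execution delay. Returns are arbitrary within known intervals. We ask which feedback gains keep the account positive forever. The main theorem answers this for any number of assets, long or short, and any delays, provided that the highest possible execution price of each long order is at most $1.15$ times the lowest. Bankruptcy is then impossible if and only if one scalar equation has a root in $(0,1]$, and the largest root is the exact worst-case decay rate of the account.

Three further theorems concern long-only portfolios with a common delay $d$. Under an explicit restriction on the downside bounds, we give an exact test which also covers wider price ranges. For $d=1$, it requires only that no asset lose more than a third of its value in one stage. For arbitrary bounds, an average of safe portfolios can go bankrupt. Dividing its gains by $(1+1/d)^d<e$ always restores safety, and no smaller divisor does so in general. Finally, deciding safety is coNP-hard, even when $d=1$ and every return interval is $[-0.65,\,0.05]$.

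## I. Introduction

Hsieh, Barmish and Gubner [1] modeled the account of a trader whose orders are filled one stage late, and asked when it stays positive under all bounded returns. For a single asset, they proved a sufficient condition and a necessary condition. The same model appears in their study of Kelly trading [2]. At the end of [1], they posed the problem for portfolios and gave one necessary condition. To our knowledge, no exact portfolio condition has been obtained since. The portfolio problem is the subject of this paper.

Several assets bring a new difficulty. A rally inflates the value of orders which are waiting to be filled, and so enlarges the losses that can follow. In a portfolio, some assets can be rallying while others fall, and these roles can rotate forever. We give conditions under which no such rotation can bankrupt a trader who survives one explicit test path. We also determine how much rotation can cost when those conditions fail.

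The closest mathematical work is the oscillation theory of delay difference equations. For constant coefficients, positive solutions are governed by a characteristic equation, and comparison theorems treat variable coefficients of one sign; see [3]–[5]. Finer tests cover a single coefficient which approaches its critical value [6] or is controlled over each delay window [7]. In the portfolio problem, the coefficients change sign, have different delays, and can exceed their critical values by a fixed factor infinitely often. Our exact tests are extreme point results of the kind studied in robust control [8], where hardness results for general polytopic uncertainty are also known [9].

**Problem Formulation:** There are $m$ assets. Asset $i$ has an integer delay $d_i\ge1$, a gain $\alpha_i\in\mathbb R$, and returns

$$-a_i\le v_i(k)\le b_i,\qquad 0<a_i<1,\quad b_i>0 .$$

A sequence $v$ of return vectors within these bounds is an *admissible path*. It is *extreme* if every $v_i(k)$ is $-a_i$ or $b_i$. We say that asset $i$ *falls* at stage $k$ if $v_i(k)=-a_i$.

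At stage $k$, the trader orders a holding of asset $i$ worth $\alpha_iX(k)$ at the current price. The order is stated in shares and takes effect $d_i$ stages later. The account value therefore obeys

$$X(k+1)=X(k)+\sum_{i=1}^m w_i(k)X(k-d_i),\tag{1}$$

where $w_i(k)=0$ for $k<d_i$, and otherwise

$$w_i(k)\doteq\alpha_i\,v_i(k)\prod_{s=k-d_i}^{k-1}(1+v_i(s)).$$

We take $X(0)=X_0>0$, and all sequences vanish at negative times. We write $X(v,k)$ to show the path. The portfolio equation in [1] is the case $d_i=1$, $\alpha_i\geq0$. Throughout,

$$\beta_i\doteq1-a_i,\qquad \gamma_i\doteq1+b_i,\qquad r_i\doteq\gamma_i/\beta_i,\qquad \sigma_i\doteq r_i^{\,d_i}.$$

The *price range* $\sigma_i$ is the ratio of the highest to the lowest price at which a given order can be filled.

**All-Time Positivity:** Following [1], *all-time positivity* means that $X(v,k)>0$ for every admissible $v$ and every $k\ge0$. In that case we call the gain vector $\alpha$ *safe*.

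**Plan for the Remainder of the Paper:** Section II states four theorems, and Section III states three supporting lemmas. All of these are proved in Section IV. Section V gives examples and limits on the hypotheses, and Section VI lists open questions.

## II. Main Results

The simplest stress test is the *adverse path* $v^-$, on which every position loses at every stage. Thus $v_i^-(k)=-a_i$ if $\alpha_i\ge0$, and $v_i^-(k)=b_i$ if $\alpha_i<0$. Along this path, $w_i(k)=-p_i$ for $k\ge d_i$, where

$$p_i\doteq\begin{cases}\alpha_ia_i\beta_i^{d_i}&\text{if }\alpha_i\ge0,\\ |\alpha_i|\,b_i\gamma_i^{d_i}&\text{if }\alpha_i<0.\end{cases}$$

The associated characteristic function is

$$\chi(\lambda)\doteq\lambda-1+\sum_{i=1}^m p_i\lambda^{-d_i}.$$

On other paths, the coefficient of a long asset can reach $-\sigma_ip_i$ again and again. Direct comparison would therefore put $\sigma_ip_i$ in place of $p_i$. Our main theorem removes this factor entirely, even on the boundary where $\chi$ has a double root.

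**Root Theorem:** *Suppose that $\sigma_i\le1.15$ for every $i$ with $\alpha_i>0$. Then the following are equivalent.*

*(a) All-time positivity holds.*

*(b) $X(v^-,k)>0$ for all $k\ge0$.*

*(c) The function $\chi$ has a root in $(0,1]$.*

*If they hold and $\lambda$ is the largest such root, then on every admissible path and for all $k,n\ge0$,*

$$X(k)\ge\lambda^kX_0,\qquad X(k+n)\ge2^{-1/4}\lambda^nX(k).\tag{2}$$

*These bounds remain valid if each order for asset $i$ uses an arbitrary gain between $0$ and $\alpha_i$. The rate $\lambda$ is exact, since $X(v^-,k)\le(k+1)\lambda^kX_0$.*

The hypothesis involves each asset and its own delay only. It does not restrict the number of assets, the leverage, or the ratios between delays. The statement about variable gains makes (c) a test for position limits which protects every strategy obeying them. The same test is exact for random returns.

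**Corollary (Zero–One Law):** *Assume the hypothesis of the Root Theorem. Let the return vectors be i.i.d. within the bounds, with $v^-(0)$ in the support of their distribution. Then the probability that $X(k)\le0$ for some $k\ge0$ is zero if (c) holds, and one otherwise.*

**Wider Price Ranges:** In the next three theorems, the portfolio is long-only, $\alpha\ge0$, and all delays equal $d$. Then $\chi$ has a root in $(0,1]$ exactly when $\sum_ip_i\le\delta_d$, where

$$\delta_d\doteq\max_{0\le\lambda\le1}\lambda^d(1-\lambda)=\frac{d^d}{(d+1)^{d+1}}.$$

With a wide price range, a rally before the first order is filled can be decisive. Extending the definition in [1], let the *distinguished path* $v^*$ have $v_i^*(k)=b_i$ for $k<d$ and $v_i^*(k)=-a_i$ for $k\ge d$. Its loss coefficients at stages $d,\dots,2d$ are

$$q_j\doteq\sum_{i=1}^m\alpha_ia_i\beta_i^{\,j}\gamma_i^{\,d-j},\qquad j=0,\dots,d.$$

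Put $\rho\doteq1$ if $d=1$, and $\rho\doteq\max_ir_i$ if $d\ge2$.

**Distinguished Path Theorem:** *Let $\alpha\ge0$, let all delays equal $d$, and suppose that*

$$a_i\sum_{j=0}^d\rho^j(1+1/d)^j\le1\quad\text{for every }i.\tag{3}$$

*Then all-time positivity is equivalent to positivity along $v^*$. Both are equivalent to*

$$q_d\le\delta_d\quad\text{and}\quad\sum_{j=0}^{d-1}q_j\lambda^{-j-1}\le1,\tag{4}$$

*where $\lambda$ is the largest root of $\lambda^d(1-\lambda)=q_d$ in $(0,1]$.*

For the unit-delay problem posed in [1], hypothesis (3) reads $a_i\le1/3$, with no restriction on the $b_i$. The exact test is then

$$4q_1\le1,\qquad 2q_0\le1+\sqrt{1-4q_1}.$$

The first inequality is the necessary condition noted in [1].

**The Cost of Diversification:** Without delay, the safe long-only gains form the convex set $\sum_i\alpha_ia_i<1$. With delay, an average of safe portfolios need not be safe. The next theorem measures this effect, with no assumption on the return bounds. Let $\kappa_d\doteq(1+1/d)^d$, which increases from $2$ to $e$.

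**Diversification Theorem:** *Consider long-only portfolios with common delay $d$. If $\alpha$ is a convex combination of safe gain vectors, then $\alpha/\kappa_d$ is safe. For each $d$, no smaller divisor works for all markets, even among those whose assets have identical bounds. For each fixed $a\in(0,1)$, no divisor smaller than $e$ works for all delays and all markets with $a_i=a$.*

**Hardness:** One might hope that a more elaborate formula would cover all return bounds. The last theorem shows that, unless $\mathrm P=\mathrm{NP}$, no polynomial-time exact test covers even the price range $3$.

**Hardness Theorem:** *Given $m$ and a rational vector $\alpha\in\mathbb R^m$ with $\alpha\ge0$, deciding all-time positivity is coNP-hard. This holds with $d_i=1$, $a_i=0.65$ and $b_i=0.05$ for every $i$, so that $\sigma_i=3$.*

## III. Preliminary Technical Results

The first lemma is a uniform version of the classical characteristic-root obstruction [4]. Write $D\doteq\max_id_i$.

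**Lemma 3.1 (Long Crashes):** *Let $p_i\ge0$, and suppose that $\chi$ has no root in $(0,1]$. There is an integer $N$ such that no sequence which is positive for $k_0-D\le k\le k_0+N$ satisfies*

$$x(k+1)\le x(k)-\sum_ip_i\,x(k-d_i)\quad\text{for all }k_0\le k<k_0+N.$$

The second lemma allows us to remove money from the account while proving that it is safe. The amounts removed may depend on the entire path. When the $w_i(k)$ are nonpositive, this is a standard comparison principle [5]. Here the sign condition is replaced by the fact that a shift of an extreme path is extreme.

**Lemma 3.2 (Withdrawals):** *Suppose that, for every extreme path, there is a sequence with $x(k)>0$ for $k\ge0$ and*

$$x(k+1)\le x(k)+\sum_iw_i(k)\,x(k-d_i),\qquad k\ge0.\tag{5}$$

*Then all-time positivity holds.*

The third lemma tracks pending orders. Assume $\alpha\ge0$, a common delay $d$, and $\lambda^d(1-\lambda)=q_d$ with $\lambda\in(0,1]$. Given a path, a sequence $x$ and $k\ge d$, set

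$$y_{ij}(k)\doteq\alpha_i\,x(k-d+j)\prod_{s=k-d+j}^{k-1}(1+v_i(s)),\qquad 0\le j\le d.$$

This is the present value of the holding which takes effect at stage $k+j$. Define

$$T(k)\doteq\sum_i\sum_{j=0}^{d-1}\frac{a_i\beta_i^{\,j}}{\lambda^{j+1}}\,y_{ij}(k),\qquad M_i(k)\doteq\sum_{j=1}^{d}\frac{a_i\beta_i^{\,j-1}}{\lambda^{j}}\,y_{ij}(k).$$

Note that $T(k)$ involves $x$ only at times before $k$.

**Lemma 3.3 (Pending Orders):** *For $k\ge d$,*

$$T(k+1)=\sum_i(1+v_i(k))M_i(k),\tag{6}$$

$$\sum_i\beta_iM_i(k)=\lambda T(k)+(1-\lambda)x(k)-\sum_ia_i\,y_{i0}(k).\tag{7}$$

## IV. Proofs of Preliminary and Main Results

We begin with the main step, which needs none of the lemmas. A rally spares the trader a loss now and enlarges losses later. We show that, measured in the fourth power of the discounted account, the accumulated savings are always at least twice the accumulated extra losses.

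**Proof of Root Theorem, Sufficiency:** Assume (c). We prove (2), allowing variable gains. Put

$$Y(k)\doteq\frac{X(k)}{\lambda^kX_0},\qquad Q(k)\doteq\max\{Y(k),0\}^4,\qquad c_i\doteq p_i\lambda^{-d_i-1}.$$

The equation $\chi(\lambda)=0$ says that $\lambda^{-1}=1+\sum_ic_i$.

*Step 1: Bounding the coefficients.* For $\alpha_i>0$ and $k\ge0$, let

$$\eta_i(k)\doteq\frac{v_i(k)+a_i}{a_i+b_i}\in[0,1].$$

In all other cases, let $\eta_i(k)\doteq0$. Define

$$R_i(k)\doteq\prod_{s=k-d_i}^{k-1}\bigl(1+(r_i-1)\eta_i(s)\bigr),\qquad \bar\eta_i(k)\doteq\frac1{d_i}\sum_{s=k-d_i}^{k-1}\eta_i(s).$$

A long asset satisfies $v_i\ge-a_i(1-\eta_i)$ and $1+v_i=\beta_i(1+(r_i-1)\eta_i)$. Any other asset satisfies $w_i(k)\ge-p_i$. So, for any gain between $0$ and $\alpha_i$,

$$w_i(k)\ge-p_i\,(1-\eta_i(k))\,R_i(k).\tag{8}$$

We also have

$$R_i(k)^4\le1+\tfrac34\,\bar\eta_i(k).\tag{9}$$

Only long assets need checking. The left side of (9) is convex in each $\eta_i(s)$ separately, and the right side is affine. It therefore suffices to take all $\eta_i(s)\in\{0,1\}$. If $n$ of them equal $1$, then $1.15^4<7/4$ gives

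$$r_i^{4n}\le(7/4)^{n/d_i}\le1+\frac{3n}{4d_i}.$$

*Step 2: A one-stage inequality.* Suppose that $Y(0),\dots,Y(k)$ are positive. With $z_i\doteq R_i(k)Y(k-d_i)\ge0$, equations (1) and (8) give

$$Y(k+1)-Y(k)\ge\sum_ic_i\bigl[Y(k)-(1-\eta_i(k))z_i\bigr].$$

Convexity of $y\mapsto\max\{y,0\}^4$ gives

$$Q(k+1)-Q(k)\ge4Y(k)^3\bigl(Y(k+1)-Y(k)\bigr).$$

We combine these with Young's inequality $4Y(k)^3z_i\le3Q(k)+z_i^4$ to obtain

$$Q(k+1)-Q(k)\ge\sum_ic_i\bigl[Q(k)+3\eta_i(k)Q(k)-z_i^4\bigr].\tag{10}$$

Now define

$$A(k)\doteq Q(k)-\sum_ic_i\sum_{j=1}^{d_i}Q(k-j),$$

$$\Lambda(k)\doteq\frac34\sum_{t=0}^{k-1}\sum_ic_i\,\bar\eta_i(t)\,Q(t-d_i),\qquad \Gamma(k)\doteq A(k)+\Lambda(k).$$

Then $\Gamma(0)=1$, and (9) and (10) yield

$$\Gamma(k+1)-\Gamma(k)\ge3\sum_ic_i\,\eta_i(k)\,Q(k)\ge0.\tag{11}$$

*Step 3: Induction.* We claim that, for every $n\ge0$,

$$Q(s)\ge1\quad\text{and}\quad Q(t)\le2Q(s)\qquad\text{whenever }0\le s\le n,\ t\le s.\tag{12}$$

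This is clear for $n=0$. Assume it for $n$. Then $Y(0),\dots,Y(n)$ are positive, so (11) holds for $k\le n$.

Let $0\le k\le n+1$, and expand $\bar\eta_i(t)$ in $\Lambda(k)$. Each term $\eta_i(s)Q(t-d_i)$ has $t-d_i\le s\le n$, so it is at most $2\eta_i(s)Q(s)$. Each $s$ occurs for at most $d_i$ values of $t$. Hence, using (11),

$$0\le\Lambda(k)\le\frac32\sum_{s=0}^{k-1}\sum_ic_i\,\eta_i(s)\,Q(s)\le\frac{\Gamma(k)-1}{2}.$$

It follows that

$$\frac{\Gamma(k)+1}{2}\le A(k)\le\Gamma(k),\qquad 0\le k\le n+1.\tag{13}$$

In particular, $Q(n+1)\ge A(n+1)\ge1$.

For the other half of (12), define a nonnegative sequence by $g(0)=1$ and $g(k)=\sum_ic_i\sum_{j=1}^{d_i}g(k-j)$ for $k\geq1$. Inverting the definition of $A$ gives

$$Q(k)=\sum_{j=0}^kg(j)A(k-j).$$

Let $\bar Q(k)\doteq\sum_{j=0}^kg(j)\Gamma(k-j)$. On $0\le k\le n+1$, the sequence $\Gamma$ is positive and nondecreasing, and hence so is $\bar Q$. By (13), $\bar Q/2\le Q\le\bar Q$ on this range. Therefore

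$$Q(t)\le\bar Q(t)\le\bar Q(s)\le2Q(s),\qquad 0\le t\le s\le n+1.$$

This completes the induction. Taking fourth roots in (12) gives (2), and hence (a). $\square$

**Proof of Lemma 3.1:** Since there is no root, some $p_i$ is positive, and $\chi(\lambda)\to\infty$ as $\lambda\downarrow0$. Thus $\chi\ge\varepsilon$ on $(0,1]$ for some $\varepsilon>0$. Put $J\doteq\lceil1/\varepsilon\rceil$ and $N\doteq JD+1$, and suppose that a sequence as in the statement exists. We show, for $j=0,\dots,J$, that

$$\frac{x(k+1)}{x(k)}\le1-j\varepsilon\qquad\text{when }k_0+jD\le k<k_0+N.$$

The case $j=0$ is immediate. Assume the bound for some $j<J$, and let $\theta\doteq1-j\varepsilon\in(0,1]$. For $k\ge k_0+(j+1)D$, we have $x(k-d_i)\ge\theta^{-d_i}x(k)$, so

$$\frac{x(k+1)}{x(k)}\le1-\sum_ip_i\theta^{-d_i}=\theta-\chi(\theta)\le\theta-\varepsilon.$$

The case $j=J$ contradicts positivity. $\square$

**Proof of Root Theorem, Remaining Parts, and of the Corollary:** Clearly (a) implies (b), and Lemma 3.1 shows that (b) implies (c).

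Along $v^-$, summing (1) in the notation above gives

$$Y(k)=1+\sum_ic_i\sum_{j=1}^{d_i}Y(k-j).$$

Since $\chi$ is positive to the right of its largest root, $\sum_ic_id_i=1-\chi'(\lambda)\le1$. Induction now gives $Y(k)\le k+1$.

For the Corollary, only the case with no root remains. If $\chi\ge\varepsilon$ on $(0,1]$, then replacing each $p_i$ by $(1-\xi)p_i$ gives the characteristic function

$$(1-\xi)\chi(\lambda)+\xi(\lambda-1)\ge(1-\xi)\varepsilon-\xi,$$

which is positive for small $\xi>0$. Take $N$ from Lemma 3.1 for these reduced coefficients. If $N+D$ consecutive return vectors are close enough to $v^-(0)$, then $w_i(k)\le-(1-\xi)p_i$ at the last $N$ of those stages, and positivity fails. By independence, such a block occurs with probability one. $\square$

**Proof of Lemma 3.2:** In (1), the factors $w_i(k)$ and $X(k-d_i)$ involve returns from disjoint sets of stages. By induction, $X(v,n)$ is affine in each scalar $v_i(s)$. As in [1], it therefore suffices to prove positivity on extreme paths. We do so by induction on $n$, for all extreme paths at once.

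Fix such a path. Let $G(n,s)$ be the solution of (1) started at stage $s$ with value $1$ and zero earlier values. It equals $X(v',n-s)/X_0$, where $v'(k)=v(k+s)$. The induction hypothesis thus gives $G(n,s)>0$ for $1\le s\le n$.

Let $f(s)\ge0$ be the slack in (5) at $k=s-1$. By linearity,

$$x(0)\,G(n,0)=x(n)+\sum_{s=1}^nf(s)\,G(n,s)>0.$$

Hence $X(v,n)=X_0\,G(n,0)>0$. $\square$

**Proof of Lemma 3.3:** For $j<d$, we have $y_{ij}(k+1)=(1+v_i(k))\,y_{i,j+1}(k)$, which gives (6). The two expressions $\sum_i\beta_iM_i(k)$ and $\lambda T(k)$ sum the same terms $a_i\beta_i^j\lambda^{-j}y_{ij}(k)$, over $1\le j\le d$ and over $0\le j\le d-1$, respectively. The terms with $j=d$ total $q_d\lambda^{-d}x(k)=(1-\lambda)x(k)$. This gives (7). $\square$

**Proof of Distinguished Path Theorem:** We may assume $\alpha\ne0$. Whenever $q_d\le\delta_d$, the largest root satisfies $\lambda\ge d/(d+1)$.

*Positivity along $v^*$ implies (4).* From stage $2d$ onward, $X(k+1)=X(k)-q_dX(k-d)$. Lemma 3.1 therefore gives $q_d\le\delta_d$.

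Apply Lemma 3.3 with $x(k)=X(v^*,k)$, and put $W\doteq X-T$. For $k\ge d$, we have $X(k+1)=X(k)-\sum_ia_iy_{i0}(k)$. Hence

$$W(k+1)=\lambda W(k),\qquad W(d)=X_0\Bigl(1-\sum_{j=0}^{d-1}q_j\lambda^{-j-1}\Bigr).$$

For $k\ge2d$, the sequence $Z(k)\doteq\lambda^{-k}X(k)$ then satisfies

$$Z(k)=\lambda^{-d}W(d)+\frac{1-\lambda}{\lambda}\sum_{j=1}^dZ(k-j),\qquad \frac{1-\lambda}{\lambda}\le\frac1d.$$

If $W(d)<0$, the maximum of $d$ consecutive values of $Z$ drops by at least $\lambda^{-d}|W(d)|$ every $d$ stages. This contradicts positivity, so (4) holds.

*Condition (4) implies all-time positivity.* Fix an extreme path. Define a positive sequence recursively by

$$x(0)=\dots=x(d)=1,\qquad x(k)=T(k)\quad\text{for }k>d.$$

By (4), $T(d)\le1$. Thus $T(k)\le x(k)$ for all $k\ge d$, and (7) gives

$$\sum_i\beta_iM_i(k)\le x(k)-\sum_ia_i\,y_{i0}(k).\tag{14}$$

We next show that $x(k+1)\le\rho\,x(k)$ for all $k\ge0$. This is clear for $k<d$. For $k\ge d\ge2$, it follows from (6), (14) and $1+v_i(k)\le\rho\beta_i$. For $k\geq d=1$, equations (6) and (4) give $x(k+1)\le(q_0/\lambda)x(k)\le x(k)$.

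Consequently $y_{ij}(k)\le(\rho/\beta_i)^jy_{i0}(k)$. Using $1/\lambda\le1+1/d$ and (3), we obtain

$$M_i(k)\le y_{i0}(k)\,\frac{a_i}{\beta_i}\sum_{j=1}^d(\rho/\lambda)^j\le y_{i0}(k).$$

Since $v_i(k)+a_i\ge0$, equations (6) and (14) now give, for $k\ge d$,

$$x(k+1)=\sum_i\beta_iM_i(k)+\sum_i(v_i(k)+a_i)M_i(k)\le x(k)+\sum_iv_i(k)\,y_{i0}(k).$$

This is (5), which also holds for $k<d$. Lemma 3.2 completes the proof. $\square$

**Proof of Diversification Theorem:** Let $L(\alpha)\doteq q_0+\dots+q_d$, which is linear in $\alpha$. Since $X(v^*,2d+1)=(1-L(\alpha))X_0$, every convex combination of safe vectors has $L<1$. For the first assertion, it therefore suffices to show that $L(\alpha)\le1/\kappa_d$ implies safety.

Fix an extreme path, and let

$$\ell(k)\doteq\sum_i\max\{-w_i(k),0\}.$$

Consider a window of $d+1$ consecutive stages. If asset $i$ falls for the $(j+1)$st time in this window, then at least $j$ of the preceding $d$ stages were also falls. This fall contributes at most $\alpha_ia_i\beta_i^j\gamma_i^{d-j}$ to $\ell$. Hence the sum of $\ell$ over the window is at most $L(\alpha)$.

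We now use a known product test for nonoscillation (see [7]), with its short proof included. Put $\mu\doteq(1+1/d)^{d+1}$. For $k\ge d$, the arithmetic–geometric mean inequality gives

$$\prod_{s=k-d}^k(1+\mu\ell(s))\le\Bigl(1+\frac{\mu}{(d+1)\kappa_d}\Bigr)^{d+1}=\mu.$$

The sequence $x(k)\doteq\prod_{s=0}^{k-1}(1+\mu\ell(s))^{-1}$ thus satisfies $x(k-d)\le\mu\,x(k+1)$ for all $k\ge0$. Therefore

$$x(k)-x(k+1)=\mu\,\ell(k)\,x(k+1)\ge\ell(k)\,x(k-d).$$

This implies (5), so $\alpha$ is safe by Lemma 3.2.

*Sharpness.* Take $m=d+n$ assets with common bounds $a,b$, where $1\le n\le d$. Holding any one of them with gain $\gamma^{-d}$ is safe; for $d=1$, compare [1], [2]. Indeed, let $x(0)=1$ and $x(k+1)=x(k)(1+v(k))/\gamma$. The right side of (5) equals $x(k)$ for $k<d$ and $x(k)(1+v(k))$ for $k\ge d$, so Lemma 3.2 applies.

Now give each asset the gain $t/m$. Let asset $i$ fall when $k-i$ is congruent to one of $0,\dots,n-1$ modulo $m$, and let its return be zero otherwise. At every stage $k\ge d$ and for each $j<n$, exactly one asset falls after $j$ falls and $d-j$ zero returns. Hence

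$$X(k+1)=X(k)-\frac{t\,(1-\beta^n)}{d+n}\,X(k-d).$$

By Lemma 3.1 and the identity $\delta_d=1/((d+1)\kappa_d)$, bankruptcy occurs if

$$t>\frac{d+n}{(d+1)(1-\beta^n)\,\kappa_d}.\tag{15}$$

The average of the $m$ safe single-asset portfolios, divided by $\kappa$, has $t=\gamma^{-d}/\kappa$. It is unsafe whenever

$$\kappa<\kappa_d\,\frac{(d+1)(1-\beta^n)}{(d+n)\,\gamma^d}.$$

For fixed $d$ and $n=1$, the right side tends to $\kappa_d$ as $a\uparrow1$ and $b\downarrow0$. For fixed $a$, with $n=\lceil\sqrt d\,\rceil$ and $b=d^{-2}$, it tends to $e$ as $d\to\infty$. $\square$

**Proof of Hardness Theorem:** We reduce from the NP-complete problem PARTITION [10]. Its input is a list of positive integers $s_1,\dots,s_m$ with even sum $2S$, and it asks whether some subset has sum $S$. Put

$$\tau\doteq\frac1{200S^2},\qquad t\doteq\frac{1/2+\tau}{0.665},\qquad \alpha_i\doteq\frac{t\,s_i}{2S}.$$

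These rationals have polynomial encoding length, and $0.75<t<0.76$. We show that $\alpha$ is safe exactly when no subset has sum $S$.

For a set $I$ of assets, write $\alpha(I)\doteq\sum_{i\in I}\alpha_i$ and

$$h(I)\doteq0.7\,\alpha(I)-0.0175\,t=\frac14+\frac\tau2+0.7\Bigl(\alpha(I)-\frac t2\Bigr).\tag{16}$$

Then $-0.014<h(I)<0.52$. On an extreme path, let $I$ and $J$ be the sets of assets which fall at stages $k-1$ and $k$. Checking the four possibilities for each asset gives $X(k+1)=X(k)-\ell(I,J)X(k-1)$, where

$$\ell(I,J)=h(J)-0.7\bigl[\,0.65\,\alpha(I\cap J)+0.05\,\alpha(I^c\cap J^c)\bigr].\tag{17}$$

*Case 1: Some set $I$ has sum $S$.* Let $I$ and $I^c$ fall alternately. By (16) and (17), the loss coefficient is always $1/4+\tau/2>\delta_1$. Lemma 3.1 gives bankruptcy.

*Case 2: No set has sum $S$.* By (16), every $J$ satisfies

$$\Bigl|h(J)-\frac14\Bigr|\ge\frac{0.35\,t}{S}-\frac\tau2\ge\frac1{5S}.\tag{18}$$

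Put $\varphi(I)\doteq3/4-h(I)\in(0,1)$. We claim that

$$\varphi(I)\bigl(1-\varphi(J)\bigr)\ge\ell(I,J)\qquad\text{for all }I,J.\tag{19}$$

Write $h=h(J)$, and let

$$E\doteq0.7\bigl(\alpha(I)+\alpha(J)-t\bigr),\qquad E^+\doteq\max\{E,0\}.$$

Then $E^+\le0.7\,\alpha(I\cap J)\le h+0.014$, and (17) gives $\ell(I,J)\le h-0.65E^+$. Also, $\varphi(I)=1/4+h-\tau-E$ and $1-\varphi(J)=1/4+h\in(0,1)$. Therefore

$$\varphi(I)\bigl(1-\varphi(J)\bigr)-\ell(I,J)\ge\Bigl(h-\frac14\Bigr)^2-E^+(h-0.4)-\tau.$$

If $h\le0.4$, the right side is positive by (18). If $h>0.4$, it is at least

$$\Bigl(h-\frac14\Bigr)^2-(h+0.014)(h-0.4)-\tau=0.0681-0.114\,h-\tau,$$

which is positive because $h<0.52$ and $\tau\le0.005$. This proves (19).

Given an extreme path with falling sets $I_0,I_1,\dots$, let $x(0)=1$ and $x(k+1)=\varphi(I_k)x(k)$. Then $x(1)\le x(0)$, and for $k\ge1$,

$$x(k)-x(k+1)=\varphi(I_{k-1})\bigl(1-\varphi(I_k)\bigr)x(k-1)\ge\ell(I_{k-1},I_k)\,x(k-1).$$

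Lemma 3.2 shows that $\alpha$ is safe. $\square$

## V. Examples and Limits of the Tests

**One Slow Asset:** Consider two long assets which satisfy the price-range hypothesis, with $d_1=1$, $p_1=0.2$ and $d_2=100$. By the Root Theorem, the first is safe when held alone. The second is safe alone exactly when $p_2\le\delta_{100}\approx0.00366$.

When both are held, any root must satisfy $\lambda-1+0.2/\lambda\le0$, so $\lambda<0.724$. Safety then requires $p_2\le\lambda^{100}<10^{-14}$. The fast asset can shrink the account so quickly that a tiny old order for the slow asset exceeds what remains. This also shows why the Diversification Theorem needs a common delay.

**Harmful Diversification:** Take $70$ assets with $d=50$ and returns in $[-0.1,\,0.001]$. Since $1.001^{-50}>0.951$, the single-asset portfolios in the sharpness proof safely target more than $95\%$ of the account. For $n=20$, the right side of (15) is less than $0.59$. Thus a target of only $60\%$, spread equally over all $70$ assets, can lead to bankruptcy.

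**Limits on the Constants:** The number $1.15$ in the Root Theorem cannot be replaced by any number above $2$. For one asset with unit delay and $\sigma>2$, the Necessity Theorem of [1] gives unsafe gains with $p\le1/4$.

Similarly, the bound $a_i\le1/3$ for unit delay cannot be replaced by any bound above $1/2$. Take two assets with common bounds satisfying $2a>\gamma$, and give each the gain $1/(2\gamma)$. Along $v^*$, they act as one asset with the safe gain $1/\gamma$. However, (15) holds with $d=n=1$, so alternating falls cause bankruptcy.

## VI. Conclusion and Future Work

When long positions have price ranges of at most $1.15$, one constant path decides all-time positivity for any number of assets and any delays. For long-only portfolios with a common delay, the distinguished path decides it under (3). Without such restrictions, rotation among assets can lower the safe gains by the sharp factor $(1+1/d)^d$, and it makes the exact problem coNP-hard.

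Two questions remain open. The first is the best constant in the Root Theorem, which we have placed between $1.15$ and $2$. The second is whether all-time positivity is decidable for arbitrary rational gains and bounds and arbitrary delays. The Hardness Theorem gives only a lower bound on its complexity.
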